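# A converse to the counterfactual regret minimization theorem, with limits for automatic algorithm design

Claude

*Autonomous unpublished manuscript*

**Keywords:** Imperfect-information game; Nash equilibrium; Regret minimization; Lower bound

## Abstract

Counterfactual regret minimization (CFR) solves a two-player zero-sum game whenever its local update rule has low regret against every adversary. Automatic design systems such as AutoCFR drop this requirement and select rules by self-play performance alone. We ask whether that freedom can buy a better worst-case guarantee, and show that it cannot for regret-matching-type rules. This axiomatic class contains CFR, CFR+, DCFR, DCFR+ and PCFR+, and allows arbitrary memory and time dependence. For every such rule and every choice of averaging weights, worst-case exploitability under simultaneous updates equals worst-case adversarial regret, up to factors depending only on the number of actions, on games where each player moves at most twice. The lower bound also holds for alternating updates. One fixed tree with 108 information sets forces exploitability $\Omega(1/\sqrt T)$ on the entire class, with only its chance probabilities varying. On the same tree, the evolved algorithm NewPCFR+ can remain exploitable by a constant for arbitrarily many iterations. Finally, we give a nine-node program that has linear regret but converges in every fixed game, so the converse cannot be extended from uniform to pointwise convergence.

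## 1. Introduction

Games with hidden information are a standard test of strategic reasoning in artificial intelligence. Large two-player zero-sum instances are usually solved by counterfactual regret minimization [2], which runs regret matching [3] separately at each information set. The CFR theorem bounds the exploitability of the average strategy by the sum of the local regrets. Faster variants, including CFR+ [4], DCFR [5] and PCFR+ [6], keep this architecture and modify the local rule.

Li, Xu, Fu, Fu and Xing [1] automated these modifications. Their system, AutoCFR, represents a local rule as a program with at most 30 operation nodes and evolves programs by their exploitability on training games. It found DCFR+, for which they give a convergence theorem, and NewPCFR+, for which they give none. They suggest confining future searches to programs with regret guarantees.

We ask what this restriction would lose. **Must a local rule be a good regret minimizer in order to be a good game solver?** There is reason to expect a negative answer. A solver only meets copies of itself, and their interaction is deterministic and zero-sum. A search might exploit this structure to find a rule that is reliable in self-play but poor against an adversary, or one that beats the adversarial rate $1/\sqrt T$.

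For a broad class of rules, we show that neither happens in the worst case, because self-play can simulate an adversary. Our contributions are as follows.

- We prove a converse to the CFR theorem. For every regret-matching-type rule, adversarial regret is a lower bound on worst-case self-play exploitability, up to a factor depending only on the number of actions (Theorems 1 and 2).
- We give one game tree on which no such rule beats vanilla CFR's worst-case rate, under simultaneous or alternating updates and any predetermined averaging weights (Theorem 3). On this tree NewPCFR+ has no vanishing worst-case bound (Theorem 4).
- We construct a program that solves every game although it is not a regret minimizer (Theorem 5). Within the class, regret minimization is therefore necessary for a uniform guarantee but not for convergence game by game.

## 2. Preliminary

This section fixes notation, recalls the CFR bound, and defines the class of rules.

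### 2.1. Notations

All games are finite, two-player and zero-sum, with perfect recall. A **sequence** of a player is either empty or a pair $Ia$, where $I$ is one of that player's information sets and $a$ is an action there. An information set **follows** $Ia$ if $Ia$ is its owner's last move before reaching it. Several information sets may follow the same sequence.

We use the sequence form [8]. For player 1, $x[Ia]$ is the product of that player's own action probabilities up to and including $a$, and $x[\emptyset]=1$. Player 2's strategy $y$ is defined likewise. Player 1 receives a bilinear payoff $U(x,y)$, and player 2 receives $-U(x,y)$.

We write $z_+=\max(z,0)$. Positive parts and powers of vectors are taken entrywise. A vector is **constant** if all its entries are equal.

### 2.2. Best response and Nash equilibrium

The **exploitability** of a profile is
$$e(x,y)=\tfrac12\Big(\max_{x'}U(x',y)-\min_{y'}U(x,y')\Big).$$
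It is nonnegative and vanishes exactly at Nash equilibria.

### 2.3. Counterfactual regret minimization

Let $\sigma(I)$ be the action distribution at $I$, and fix the opponent's strategy. The **counterfactual value** $v(I,a)$ is the coefficient of the sequence $Ia$ in its owner's payoff, plus $\sum_{I'}\langle\sigma(I'),v(I')\rangle$ over the sets $I'$ following $Ia$. The **instantaneous regret** is $r(I,a)=v(I,a)-\langle\sigma(I),v(I)\rangle$.

Both players start with uniform distributions. With **simultaneous** updates, both compute $r^t$ at $(x^t,y^t)$. With **alternating** updates, player 1 uses $(x^t,y^t)$ and player 2 uses $(x^{t+1},y^t)$.

After $T$ iterations the output is $(\sum_t w_tx^t,\sum_t w_ty^t)$, where $w$ is a probability vector on $\{1,\dots,T\}$ that does not depend on the game. We denote its exploitability by $e_w$. This covers uniform, polynomial and discounted averaging, as well as the last iterate. For simultaneous updates, the weighted CFR theorem [2,5] states that
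$$2e_w\le\sum_I\Big(\max_a\sum_{t=1}^T w_t\,r^t(I,a)\Big)_+, \tag{1}$$
where $I$ ranges over both players' information sets.

### 2.4. CFR variants

A **rule** is a sequence of score functions $\varphi_t:\mathbb R^t\to[0,\infty)$. It plays
$$\sigma^{t+1}(I,a)\ \propto\ \varphi_t\big(r^1(I,a),\dots,r^t(I,a)\big),$$
and plays uniformly if all scores are zero.

**Definition 1.** A rule is of **regret-matching type (RM-type)** if there is $p>0$ such that, for every $t$:

- **(R1)** $\varphi_t(\lambda h)=\lambda^p\varphi_t(h)$ for all $\lambda>0$.
- **(R2)** $\varphi_t$ is continuous.
- **(R3)** $\varphi_t$ vanishes on all $h\le0$ and on a neighborhood of $(0,\dots,0,-1)$.
- **(R4)** $\varphi_t(0,\dots,0,1)>0$. Moreover, if $\varphi_t(h)>0$ and $s\ge0$, then $\varphi_{t+1}(h,s)>0$.

Thus the unit of payoff is irrelevant, an action needs positive regret to earn a score, and nonnegative regret does not eliminate a positive score. The definition places no limit on memory or program size and assumes no regret bound.

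**Table 1.** Examples of RM-type rules. Here $R^0=0$, and $\alpha_t>0$, $\alpha'_t\ge0$ are arbitrary schedules. Any positive power of a listed score is also RM-type.

| Algorithms | Cumulative regret $R^t$ | Score $\varphi_t$ |
|---|---|---|
| CFR, Linear CFR | $R^{t-1}+\alpha_tr^t$ | $R^t_+$ |
| DCFR, including scheduled versions [10] | $\alpha_tR^{t-1}_+-\alpha'_t(-R^{t-1})_++r^t$ | $R^t_+$ |
| CFR+, DCFR+ | $(\alpha_tR^{t-1}+r^t)_+$ | $R^t$ |
| PCFR+, PDCFR+ [9] | $(\alpha_tR^{t-1}+r^t)_+$ | $(\alpha_{t+1}R^t+r^t)_+$ |

A rule can also be run on an external sequence $u=(u^1,\dots,u^T)$ of value vectors, with $r^t(a)=u^t(a)-\langle\sigma^t,u^t\rangle$. Define
$$\operatorname{Reg}_w(u)=\max_a\sum_t w_t\,r^t(a),\qquad 
\rho_n(w)=\sup\big\{\operatorname{Reg}_w(u):n'\le n,\ u^t\in[-1,1]^{n'}\big\}.$$
We call $\rho_n(w)$ the rule's **adversarial regret**.

## 3. Simulating an adversary in self-play

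We first state the simulation theorem, then describe the components of the game and its payoff.

### 3.1. The simulation framework

Call $u$ **regular** if $u^1$ or $u^2$ is nonconstant. Call it an **$m$-bit sequence** if $u^1\in[-1,1]^n$ and, for $t\ge2$,
$$u^t(a)=\sum_{k=1}^m c_{a,k}\,b^t_{a,k},\qquad b^t_{a,k}\in\{-1,1\},\quad c_{a,k}\ge0,\quad\sum_kc_{a,k}\le1.$$

**Theorem 1.** *For $n\ge2$ and $m\ge1$, there is a game tree $\Gamma_{n,m}$ with $51nm+n+4$ information sets, at most $\max(n,3)$ actions at each, and fixed payoffs in $\{-1,0,1\}$. Chance moves only at the root, each player moves at most twice, and the following holds.*

*Fix an RM-type rule, either update order, a regular $m$-bit sequence $u$ on $n$ actions of any length $T$, and $\epsilon>0$. There is a chance distribution such that, for all weights $w$,*
$$e_w\ \ge\ \frac{\operatorname{Reg}_w(u)}{4(n+3)^2}-\epsilon .$$

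There are two obstacles. First, the tree has a fixed number of parameters, whereas $T$ is arbitrary. We store each stream of bits in one real number and make self-play iterate a tent-like map that reads it out. The readout uses very small probabilities, which scale invariance amplifies into changes of strategy of order one.

Second, influence in a zero-sum game is reciprocal. The information set $J$ that receives $u$ would normally disrupt the mechanism producing it. We therefore put $J$ behind an action that its owner declines to play. Counterfactual values still reach $J$, but $J$ does not affect the opponent. A twin of $J$, owned by the opponent, cancels the payoff that $J$ earns on each iteration, so entering never looks profitable. A best response can nevertheless enter, choose the best fixed action, and collect the regret.

### 3.2. Components

We define the components for player 1. Player 2's versions use $y$ in place of $x$.

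- A **timer** is an information set with actions *keep* and *drop*.
- A **cell** is an information set with actions *fire*, *rest* and *decoy*, together with a timer following *fire*. Its **output** is $x[\mathrm{fire}]-x[\mathrm{decoy}]$, and its **cost** is $2x[\mathrm{drop}]+2x[\mathrm{decoy}]$.
- A **switch** is an information set with actions $+$ and $-$. Its **output** is $x[+]-x[-]$, and its **position** is $\sigma(+)-\sigma(-)$.

Unless stated otherwise, a component follows the empty sequence.

Player 1 has a cell $P$, whose action *fire* is also followed by an $n$-action information set $J$. Player 2 has an $n$-action information set $J'$, the twin. Each sequence $J'a$ is followed by a timer, whose drop action we denote by $\mathrm{drop}_a$.

There is one **channel** for each pair $(a,k)$. In it, each player has four layers of three cells. Player 1 also has a switch with output $A_{a,k}$. Player 2 has a switch with output $B_{a,k}$ and a second switch, following $J'a$, with output $C_{a,k}$. A channel thus contains $48+3=51$ information sets.

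By Lemma 2 in Appendix A, any nonzero bilinear function of these sequences can be realized, up to positive scaling, by choosing the chance distribution of one fixed tree. It remains to specify that function.

### 3.3. The payoff

Let $L=3$ for simultaneous updates and $L=4$ for alternating updates. For a large parameter $G$ and $0\le j\le2T$, set
$$\lambda_j=G^{-(p^{-1}+p^{-2}+\dots+p^{-(2T+1-j)})},\qquad \kappa=\lambda_0,\qquad \kappa'=\kappa\lambda_0^p/G.$$
As $G\to\infty$,
$$G\lambda_{j-1}^p=\lambda_j,\qquad \lambda_{j-1}=o(\lambda_j),\qquad \lambda_{2T}\to0. \tag{2}$$
Also set
$$M=\begin{pmatrix}2^{1-p}&2&2\\-2^{1-p}&4&4\\2^{-p}&-2&-2\end{pmatrix},\qquad 
\ell=\begin{pmatrix}-2^{-p}\\2\\2\end{pmatrix}.$$

Within a channel, let $X_i,Y_i\in\mathbb R^3$, for $i\in\mathbb Z_L$, be the outputs of the two players' first $L$ layers. Add the fixed vector $\lambda_0^pg^0$ to both $X_0$ and $Y_0$, where $g^0=(2^p,z_0,0)$. The number $z_0\in(0,1)$ will encode the channel's bits. Let $K_1,K_2$ be the total costs of the two players' cells in the channel, and define
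$$\begin{aligned}
U_{a,k}={}&G\sum_{i\in\mathbb Z_L}\big(X_{i+1}^\top MY_i-Y_{i+1}^\top MX_i\big)-K_1+K_2\\
&+\kappa A_{a,k}\,\ell^\top\sum_iY_i-(\kappa B_{a,k}+\kappa'C_{a,k})\,\ell^\top\sum_iX_i .
\end{aligned}$$

Let $D_a=3-u^1(a)$ for simultaneous updates, and $D_a=3-u^1(a)+\sum_kc_{a,k}$ for alternating updates. The auxiliary payoff is
$$U_{\rm aux}=\sum_{a,k}U_{a,k}-\kappa'\sum_a\Big(y[J'a]\sum_kc_{a,k}A_{a,k}-2D_a\,y[\mathrm{drop}_a]\Big). \tag{3}$$

Finally, let $d^*$ be the decoy of any one cell of player 2, and let $\hat u$ be $u^1$ with its mean subtracted. Put
$$q_a(y)=3\hat u(a)\,y[d^*]+\sum_kc_{a,k}B_{a,k}-\sum_{a',k}c_{a',k}C_{a',k},\qquad 
\xi_a(x)=x[Ja]-\tfrac1n\,x[P\,\mathrm{decoy}].$$
For small $\delta,\theta>0$, the payoff of the game is
$$U=-\operatorname{cost}(P)+\sum_a\xi_a(x)\big(q_a(y)-\delta\big)+\theta\,U_{\rm aux}. \tag{4}$$
Appendix A proves that this payoff satisfies Theorem 1.

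## 4. Results and analysis

### 4.1. The converse theorem

Let $\mathcal G_n$ consist of all games with payoffs in $[-1,1]$, chance only at the root, at most two moves per player, and at most $n$ actions per information set. For a given rule and update order, let $E_n(w)$ be the supremum of $e_w$ over $\mathcal G_n$.

**Theorem 2.** *For every RM-type rule, $n\ge3$, horizon $T$ and weights $w$, simultaneous updates satisfy*
$$\frac{\rho_n(w)}{4(n+3)^2}\ \le\ E_n(w)\ \le\ n^3\rho_n(w).$$
*The lower bound also holds for alternating updates.*

**Proof.** Let $\Delta_I$ be the sum of the chance probabilities of the histories in $I$. Then $|v(I,a)|\le\Delta_I$, so by scale invariance the term for $I$ in (1) is at most $\Delta_I\rho_n(w)$. Each chance outcome has at most $1+n+n^2+n^3\le2n^3$ decision nodes below it. Hence $\sum_I\Delta_I\le2n^3$, which gives the upper bound.

For the lower bound, fix a sequence $u$ on $n'\le n$ actions with positive regret. By Theorem 1, it suffices to approximate its regret by that of regular $m$-bit sequences. If $u$ is regular, keep $u^1$, take $c_{a,k}=2^{-k}$, and let $m\to\infty$. The regrets converge by Lemma 1(c).

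Otherwise, the first nonconstant vector occurs at some $t_0\ge3$. We approximate $u$ by regular sequences. Replace $u^1$ by $(\eta,0,\dots,0)$ and $u^{t_0-1}$ by $(-\eta s,0,\dots,0)$, where $\eta>0$ and $s\ge0$. The strategy $\sigma^{t_0}$ is independent of $\eta$ and continuous in $s$.

For $s=0$ we have $\sigma^{t_0}(1)=1$. As $s\to\infty$, action 1's score stays fixed while the other scores grow like $s^p$, so $\sigma^{t_0}(1)\to0$. The other actions have equal scores, so some $s$ makes $\sigma^{t_0}$ uniform. Fix this $s$ and let $\eta\to0$. The regrets before $t_0$ tend to zero, and $r^{t_0}$ is unchanged. The later regrets converge to their original values by (R2) and Lemma 1(b). □

Theorem 2 answers the opening question. Within this class, restricting a search to regret minimizers discards no algorithm with a vanishing worst-case bound. It also shows that alternation cannot improve that bound by more than a factor depending on $n$.

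Moreover, shallow games form a complete test family. In any game with payoffs in $[-1,1]$, counterfactual values lie in $[-1,1]$. If the game has $N$ information sets with at most $n$ actions each, then (1) gives
$$e_w\le 2(n+3)^2N\,E_n(w)$$
for simultaneous updates, whatever its depth.

### 4.2. One testing game for all rules

Let $\Gamma=\Gamma_{2,1}$. It has 108 information sets, each with two or three actions.

**Theorem 3.** *For every RM-type rule, either update order, every $T$ and every $w$, some chance distribution on $\Gamma$ gives*
$$e_w\ \ge\ \frac{\|w\|_2}{150}\ \ge\ \frac1{150\sqrt T}.$$

**Proof.** We use the classical random-sign adversary [12]. Let $u^t=b^t(1,-1)$ with independent uniform signs $b^t$. Every realization is a regular 1-bit sequence. Since $\sigma^t$ is independent of $b^t$,
$$\mathbb E\operatorname{Reg}_w(u)=\mathbb E\Big|\sum_tw_tb^t\Big|\ge\frac{\|w\|_2}{\sqrt2}.$$
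The inequality is Khintchine's, with Szarek's constant [13]. Apply Theorem 1 to a realization attaining at least the mean, and note that $100\sqrt2<150$. □

Vanilla CFR achieves $O(1/\sqrt T)$ uniformly on $\Gamma$. It is therefore minimax optimal within the class, up to an absolute constant. Changing the discounting, prediction, exponent or averaging weights cannot improve the order of this bound, even if they are tuned to the horizon.

### 4.3. Learned CFR variant: NewPCFR+

NewPCFR+ [1, Eq. (4)] starts from $R^0=0$ and uses
$$R^t=\begin{cases}R^{t-1}+4r^t,&R^{t-1}>0,\\ r^t,&R^{t-1}\le0,\end{cases}\qquad 
\varphi_t=(R^t+r^t)_+^2,\qquad w_t\propto t^2(t-1). \tag{5}$$
The weights follow by unrolling its cumulative-strategy update. The regret that activates an action is counted once, whereas the regret that deactivates it is counted four times. An adversary can exploit this imbalance repeatedly, and so can a game.

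**Theorem 4.** *For either update order and every $H\ge30$, there is a chance distribution on $\Gamma$ for which the output of NewPCFR+ has exploitability at least $1/2000$ after every number of iterations $T$ with $30\le T\le H$.*

NewPCFR+ therefore admits no vanishing bound in terms of the iteration count, game size and payoff range. Its score is discontinuous, so Theorem 1 does not apply directly. Appendix B supplies the additional argument.

### 4.4. The role of the hypotheses

#### 4.4.1. Uniform versus pointwise convergence

Consider the rule
$$R^t=\max\Big(0,\ \min\big(R^{t-1}+r^t,\ 2R^{t-1}+\tfrac12r^t\big)\Big),\qquad R^0=0,\qquad\varphi_t=R^t. \tag{6}$$
Including normalization and uniform averaging, it takes nine operation nodes in the AutoCFR language.

**Theorem 5.** *Rule (6) is RM-type, and under uniform weights it has $\rho_2(w)\ge1/24-o(1)$. Nevertheless, with simultaneous updates it satisfies $e_w=O(\sqrt{\log T/T})$ in every fixed game.*

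The proof is in Appendix C. By Theorem 2, the constant in this bound cannot be uniform over $\mathcal G_3$. A program can thus converge on every individual training game and still have no worst-case guarantee.

#### 4.4.2. The class of rules

Theorem 3 needs some restriction on the rule. Stable-predictive CFR [14], which uses tuned step sizes, guarantees $O(T^{-3/4})$ on every fixed tree. Our class does not cover all of the AutoCFR language. It excludes exponential scores, scores that read other actions' regrets or the cumulative strategy, and data-dependent averaging.

The hard chance distributions depend on the rule and horizon, and contain extremely small probabilities. Our results concern worst cases in exact arithmetic and are compatible with large speedups on benchmarks.

## 5. Related work

### 5.1. Counterfactual regret minimization

The closest work is that of Farina, Grand-Clément, Kroer, Lee and Luo [11]. They show that exponentially growing losses keep RM+ and predictive RM+ unstable, and observe that one player's instability can increase another's regret. They also report numerical rates near $T^{-1/2}$ on a $3\times3$ game. Our switches use their growing-loss mechanism. Here the losses are generated inside self-play, encode any prescribed bits, and work for every RM-type rule.

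Other analyses treat particular rules, including Hedge [20] and alternating regret matching [17–19]. Daskalakis, Deckelbaum and Kim [21] prove a general lower bound of order $1/T$ for averaged no-regret play. We know of no earlier reduction from an arbitrary rule's adversarial regret to its zero-sum self-play exploitability.

Zhang, Anagnostides and Sandholm [15] and Sullins and Kash [16] obtain constant regret for modified predictive rules, including in extensive-form games with a full-reach equilibrium. Their rules couple the actions through a norm-preserving shift and lie outside Definition 1.

Fictitious play is the classical example of convergence in matrix games without a no-regret guarantee [22]. Theorem 5 gives a continuous local rule with this property in extensive-form games. Its proof adapts a logarithmic bound on squared strategy movement, which appears for regret matching in [23].

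### 5.2. Automated algorithm design

AutoCFR [1] and later searches using language models [7] evaluate programs on finitely many games. Our results identify which worst-case guarantees such searches can attain among RM-type rules. They also turn an adversarial counterexample to such a rule into a zero-sum game on which it performs poorly.

### 5.3. Computation by learning dynamics

Andrade, Frongillo and Piliouras [24,25] embed complex dynamics and computation in replicator dynamics on general matrix games. Storing a symbol sequence in one real number is standard in symbolic dynamics and analog computation [26]. Our construction uses this idea under the additional constraints of zero-sum payoffs, discrete time and uniform initialization.

## 6. Conclusion and future work

For regret-matching-type rules, worst-case self-play is as hard as adversarial play. The sufficient condition in the CFR theorem is necessary for a uniform guarantee, and one fixed tree forces the rate $1/\sqrt T$ on the whole class.

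Three questions remain open here. Theorem 4 gives arbitrarily long failures of NewPCFR+, but not a single game on which it fails forever. Our proof gives no bound on the precision needed for the chance probabilities. Finally, we do not know how far the converse extends to rules that couple actions or choose their averaging weights adaptively.

## Appendix A. Proof of Theorem 1

All limits are taken as $G\to\infty$, with the rule, $u$, $T$ and $\delta$ fixed. We use the following terminology.

- If a cell enters its owner's payoff only through $s\cdot\text{output}-\text{cost}$, we call $s$ its **input**.
- With simultaneous updates, both updates on iteration $t$ have **stage** $t$. With alternating updates, player 1's has stage $2t-1$ and player 2's has stage $2t$.
- A strategy has the stage of the update producing it, and initial strategies have stage 0. Every update of stage $j$ faces an opposing strategy of stage $j-1$.

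**Lemma 1.** *An RM-type rule has the following properties.*

*(a) Its strategies are unchanged if all value vectors are multiplied by one positive number, or if each is shifted by a constant vector.*

*(b) From the first nonconstant value vector onward, the scores have positive sum. From then on, an action whose regrets have all been nonpositive receives probability zero.*

*(c) With $u^1$ fixed, the strategies are continuous in $(u^2,\dots,u^T)$ at every regular sequence.*

**Proof.** Part (a) follows from (R1) and the definition of regret.

At the first nonconstant vector, some action has history $(0,\dots,0,s)$ with $s>0$, so its score is positive. On each later iteration, $\langle\sigma^t,r^t\rangle=0$ implies that some action with positive score has nonnegative regret. Its score remains positive by (R4). Together with (R3), this proves (b).

Part (c) follows by induction from (R2) and the positive denominators in (b). If $u^1$ is constant, then $\sigma^2$ is uniform regardless of the later vectors, and the induction starts at $t=2$. □

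**Lemma 2.** *Fix the information sets of Section 3.2. There is a tree with the properties in the first paragraph of Theorem 1 on which every nonzero function $U=\sum_{s,s'}U_{ss'}x[s]y[s']$ is realized, after division by $\|U\|=\sum_{s,s'}|U_{ss'}|$, by some chance distribution.*

**Proof.** Chance chooses a sequence $s$ of player 1, a sequence $s'$ of player 2, and a sign. Player 1 moves at the information sets along $s$, and then player 2 moves at those along $s'$. A player observes only their own information sets and actions. Any departure from the chosen sequences ends the game with payoff zero. If neither player departs, the payoff is the chosen sign.

This game has perfect recall. Give $(s,s',\operatorname{sign}U_{ss'})$ probability $|U_{ss'}|/\|U\|$, and give all other outcomes probability zero. □

By Lemma 1(a), we may analyze the dynamics using $U$ without normalization.

**Lemma 3 (cells).** *Let $o^t$ be a cell's output before its $t$-th update, so that $o^1=0$. Suppose $\lambda\to0$ is positive, and the inputs satisfy $s^\tau=o(\lambda)$ for $\tau<t$ and $s^t/\lambda\to s\in\mathbb R$. Then the decoy has probability zero on iterations $2,\dots,t+1$ for large $G$, and*
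$$\frac{o^{t+1}}{\lambda^p}\to h_t\,s_+^p,\qquad h_t=\frac{\varphi_t(0,\dots,0,1)}{\varphi_t(1,0,\dots,0)}>0.$$

**Proof.** The timer always has values $(0,-2)$. It starts uniform and, by Lemma 1(b), plays *keep* thereafter. Its expected value is therefore $-1$ on iteration 1 and zero later.

On iteration 1, the values of (*fire*, *rest*, *decoy*) are $(s^1-1,0,-2-s^1)$, giving regrets $(s^1,1,-1-s^1)$. Later the values are $(s^\tau,0,-2-s^\tau)$. For large $G$ the decoy is always the worst action, so it is never played again. For $\tau\ge2$, the regrets of *fire* and *rest* are then $(1-o^\tau)s^\tau$ and $-o^\tau s^\tau$.

The history of *rest* tends to $(1,0,\dots,0)$, whose score is positive by (R4). The history of *fire* tends to zero, so $o^t\to0$. After division by $\lambda$, the history of *fire* tends to $(0,\dots,0,s)$. The formula follows from (R1)–(R3). □

**Lemma 4 (switches).** *Suppose a switch has values $(d^t,-d^t)$, where each $d^t$ has a fixed nonzero sign for large $G$, and $d^{t-1}=o(d^t)$ for $t\ge2$. Its position after update $t$ tends to $\operatorname{sign}d^t$. After update 1 it equals that sign exactly.*

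**Proof.** Induct on $t$. The probability assigned before update $t$ to the action favored by $d^t$ has a limit $\pi\in\{0,\frac12,1\}$. After division by $|d^t|$, the histories of the favored and disfavored actions tend to $(0,\dots,0,2(1-\pi))$ and $(0,\dots,0,-2\pi)$.

If $\pi>0$, the disfavored score is eventually zero by (R3), and Lemma 1(b) makes the new strategy pure. This includes $t=1$. If $\pi=0$, the rescaled favored score has a positive limit, while the other tends to zero. □

**Lemma 5 (encoding).** *For any signs $\beta_0,\dots,\beta_{2T}$, there is $z_0\in(0,1)$ such that the vectors $g^0=(2^p,z_0,0)$ and $g^j=(Mg^{j-1})_+^p$ satisfy*
$$\operatorname{sign}(\ell^\top g^j)=\beta_j,\qquad M^\top g^j>0\ \text{ entrywise},\qquad 0\le j\le2T.$$

**Proof.** Consider $g=(2^p\chi,\nu_1,\nu_2)$ with $\chi>0$, $\nu_1,\nu_2\ge0$ and $z=(\nu_1+\nu_2)/\chi\le1$. Then
$$Mg=\chi\,(2+2z,\ 4z-2,\ 1-2z),\qquad \ell^\top g=\chi(2z-1).$$
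Thus $(Mg)_+^p$ has the same form, with $z$ replaced by
$$f(z)=\left(\frac{\max(4z-2,\ 1-2z)}{1+z}\right)^p .$$
The map $f$ sends each of $(0,\frac12)$ and $(\frac12,1)$ onto $(0,1)$. Choose $z_{2T}$ in the half indicated by $\beta_{2T}$. Working backward, choose $z_j$ as a preimage of $z_{j+1}$ in the half indicated by $\beta_j$. This gives the required signs.

The first entry of $M^\top g$ is $2\chi-2^{1-p}\nu_1+2^{-p}\nu_2$. The other two equal $2^{p+1}\chi+4\nu_1-2\nu_2$. All are positive, since $\nu_1,\nu_2\le\chi$ and $p>0$. □

**Lemma 6 (channels).** *Run the rule with payoff $U_{\rm aux}$, choosing a channel's $z_0$ by Lemma 5. After an update of stage $j$, where $1\le j\le2T$, the positions of the updating player's switches in that channel tend to $\beta_{j-1}$.*

**Proof.** We first prove the following claim by induction on $j$. There is $\gamma_j>0$ such that, in a strategy of stage $j$, the vector of layer $i$ (that is, $X_i$ or $Y_i$) divided by $\lambda_j^p$ tends to $\gamma_jg^j$ if $i\equiv j\pmod L$, and to zero otherwise.

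At stage 0, all cell outputs are zero and only the added vector remains. The claim holds with $\gamma_0=1$.

The inputs of player 1's layer $i$ are
$$G(MY_{i-1}-M^\top Y_{i+1})+O(\kappa).$$
Player 2's inputs have the same form with $X$ in place of $Y$. By (2) and the induction hypothesis, the inputs at stage $j\ge1$, divided by $\lambda_j$, tend to
$$\begin{cases}\gamma_{j-1}Mg^{j-1},&i\equiv j,\\-\gamma_{j-1}M^\top g^{j-1},&i\equiv j-2,\\0,&\text{otherwise.}\end{cases} \tag{7}$$
The first two cases are distinct because $L\ge3$, and the second vector is strictly negative. All earlier inputs are $O(\lambda_{j-1})=o(\lambda_j)$. The added vector $\lambda_0^pg^0$ is $o(\lambda_j^p)$. Lemma 3 proves the claim with $\gamma_j=h_t\gamma_{j-1}^p$, where $t$ is the iteration of the update.

At stage $j$, a switch consequently has values $(d,-d)$ with
$$d=\bar\kappa\,\lambda_{j-1}^p\big(\gamma_{j-1}\ell^\top g^{j-1}+o(1)\big).$$
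Here $\bar\kappa=\kappa$ for $A$ and $B$, and $\bar\kappa=\kappa'$ for $C$. The twin's contribution to $A$ is $O(\kappa')=o(\kappa\lambda_0^p)$ and is included in the error. Lemma 4 now applies. □

**Proof of Theorem 1.** Let $\sigma^t,r^t$ be the strategies and regrets of the rule on the prescribed sequence $u$. Fix $0<\delta\le\min(\epsilon,1/n)$.

*Step 1: producing the sequence.* In channel $(a,k)$, choose the following signs for $2\le t\le T$.

- For simultaneous updates, set $\beta_{t-2}=b^t_{a,k}$.
- For alternating updates, set $\beta_{2t-3}=\beta_{2t-2}=b^t_{a,k}$, and also $\beta_0=1$.

Choose the remaining signs arbitrarily and run the rule with payoff $U_{\rm aux}$. By Lemma 6, for $t\ge2$ both of player 2's switches have positions tending to $b^t_{a,k}$ in $y^t$. The output $A_{a,k}$ seen by player 2 on update $t$ has the same limit. On update 1, that output is exactly 0 with simultaneous updates and exactly 1 with alternating updates.

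*Step 2: following the twin.* By (3), the value of action $a$ at $J'$ on update $t$, divided by $\kappa'$, is
$$\sum_kc_{a,k}A_{a,k}-D_a\mathbf 1\{t=1\}+\zeta_a^t.$$
The second term comes from the timer. The term $\zeta_a^t$ comes from the switches following $J'a$. It is zero at $t=1$, when they are uniform, and is $O(\lambda_{2T}^p)$ afterward.

The rescaled values at $J'$ therefore equal $u^1(a)-3$ on iteration 1 and tend to $u^t(a)$ for $t\ge2$. By Lemma 1(a,c), the strategy at $J'$ on iteration $t$ tends to $\sigma^t$. Hence $C_{a,k}\to\sigma^t(a)b^t_{a,k}$ in $y^t$ for $t\ge2$.

Also, $3y^t[d^*]$ equals one at $t=1$ and zero afterward. Therefore
$$q(y^1)=\hat u=r^1,\qquad q(y^t)\to r^t\quad(2\le t\le T). \tag{8}$$

*Step 3: keeping $J$ unreached.* Run $P$ and $J$ against these strategies $y^t$, using (4). The values at $J$ are $q_a(y^t)-\delta$. By (8) and Lemma 1(a,c), its strategies tend to $\sigma^t$. Its expected value equals $-\delta$ at $t=1$ and tends to $-\delta$ later.

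On iteration 1, the values at $P$ are $(-1-\delta,0,-2+\delta)$, and the regrets are $(-\delta,1,-1+\delta)$. Thus $P$ plays *rest* on iteration 2. On later iterations, *rest* has value zero and *fire* has value $-\delta+o(1)$. Every entry of $r^t$ is at least $-2$, and at least one is nonnegative, so the decoy has value
$$-2-\frac1n\sum_aq_a(y^t)+\delta\le-\frac2n+\delta+o(1)<0 .$$
For large $G$, Lemma 1(b) shows inductively that $P$ plays *rest* on iterations $2,\dots,T+1$. On those iterations $\xi=0$. Initially, $\xi_a=\frac1{3n}-\frac1{3n}=0$ as well.

When $\xi=0$, the first two terms of (4) contribute nothing to player 2's counterfactual values. They never involve player 1's auxiliary information sets. By induction over the updates and Lemma 1(a), the run just described is exactly the run with payoff $U$, for every $\theta>0$.

*Step 4: collecting the regret.* Fix $G$ large enough for Step 3 and for every coordinate error in (8) to be at most $\delta$. Then choose $\theta$ so that $\theta\|U_{\rm aux}\|\le\delta$. Neither choice depends on $w$.

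Let $(\bar x,\bar y)$ be the output. Player 1 can play *fire* at $P$, *keep* at its timer, and any action $a$ at $J$. This earns at least $q_a(\bar y)-2\delta$. Since $q_a$ is linear,
$$\max_xU(x,\bar y)\ge\operatorname{Reg}_w(u)-3\delta .$$
Player 2 can make $q=0$ by avoiding $d^*$ and playing uniformly at every switch. The first two terms of (4) then sum to
$$-2x[\mathrm{drop}]-(2-\delta)x[\mathrm{decoy}]-\delta x[\mathrm{fire}]\le0,$$
where the sequences are those of $P$. Hence $\min_yU(\bar x,y)\le\delta$.

Finally, the absolute coefficients of $q_a-\delta$ sum to at most $6+2+2n+\delta$, and those of $\xi_a$ sum to $1+1/n$. Thus
$$\|U\|\le4+(n+1)(2n+8+\delta)+\delta\le2(n+3)^2 .$$
In the normalized game of Lemma 2, we obtain
$$e_w\ge\frac{(\operatorname{Reg}_w(u)-4\delta)_+}{4(n+3)^2}\ge\frac{\operatorname{Reg}_w(u)}{4(n+3)^2}-\epsilon. \qquad\square$$

## Appendix B. Proof of Theorem 4

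Use the regular 1-bit sequence of length $H$ given by
$$u^1=(1,-1),\qquad u^t=\big(-0.1,\ 0.3(-1)^t\big)\quad(t\ge2).$$

**Lemma 7.** *On this sequence, all cumulative regrets of NewPCFR+ are nonzero for $t\ge1$. Under its weights for horizon $T$, where $30\le T\le H$, its regret is at least $0.06$.*

**Proof.** We have $R^1=(1,-1)$ and $\sigma^2=(1,0)$. Suppose an even iteration starts with $R(1)\ge1$, $R(2)<0$ and strategy $(1,0)$. Its regrets are $(0,0.4)$, so $R(2)$ becomes $0.4$. The next strategy gives action 1 probability
$$\pi=\frac{R(1)^2}{R(1)^2+0.64}>\frac12 .$$
The following regrets are $(0.2(1-\pi),-0.2\pi)$. Thus $R(1)$ increases and $R(2)$ becomes $0.4-0.8\pi<0$. The strategy returns to $(1,0)$, completing the induction.

Action 2 has regret $0.4$ on even iterations and at least $-0.2$ on odd iterations after the first. The weights are nondecreasing, with $w_1=0$ and
$$w_T=\frac{12T}{(T+1)(3T+2)}\le\frac4T.$$
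The even iterations therefore have total weight at least $(1-w_T)/2$. Hence $\operatorname{Reg}_w(u)\ge0.1-0.3w_T\ge0.06$. □

**Lemma 8.** *The conclusion of Theorem 1 holds for NewPCFR+ on this sequence.*

**Proof.** Rule (5) satisfies (R1) with $p=2$, and it satisfies (R3). It also satisfies (R4), because $\varphi_t>0$ implies $R^t>0$. Its score is continuous at every history for which $R^1,\dots,R^{t-1}$ are nonzero. At all histories,
$$4(r^t)_+^2\le\varphi_t\le\big(|R^{t-1}|+5(r^t)_+\big)^2,\qquad |R^{t-1}|\le4\sum_{\tau<t}|r^\tau|. \tag{9}$$
The first inequality is an equality when $R^{t-1}\le0$.

Appendix A uses (R2) only in Lemmas 1(c), 3 and 4. Lemma 1(c) is needed only at the prescribed sequence, where it holds by Lemma 7. In Lemma 4, the bounds (9) keep the rescaled favored score away from zero and make the other tend to zero when $\pi=0$.

In Lemma 3, the limiting history $(1,0,\dots,0)$ of *rest* is a continuity point. The upper bound in (9) gives $o^t\to0$ and proves the conclusion when $s\le0$. When $s>0$, the conclusion holds provided $R^{t-1}(\mathrm{fire})\le0$.

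We check this condition within the induction of Lemma 6. By (7), a positive limiting input at stage $j$ occurs only in layer $i\equiv j\pmod L$. On the owner's first update, the condition holds because $R^0=0$. Otherwise, the owner's previous update had stage $j'=j-1$ if $L=3$, or $j'=j-2$ if $L=4$. In both cases $i\equiv j'-2\pmod L$. By (7), the cell's previous input was strictly negative of order $\lambda_{j'}$, while all earlier inputs were $o(\lambda_{j'})$. Thus $R^{t-1}(\mathrm{fire})<0$ for large $G$. □

**Proof of Theorem 4.** Apply Lemma 8 with $\epsilon=10^{-4}$. One chance distribution works for all weights on $\{1,\dots,H\}$, including the weights for each $T\le H$ padded with zeros. Lemma 7 gives $e_w\ge0.06/100-10^{-4}=1/2000$. □

## Appendix C. Proof of Theorem 5

**Lemma 9.** *Under rule (6), every information set in a fixed game satisfies $\|R^T\|_2=O(\sqrt T)$ and $\sum_{t\le T}\|\sigma^{t+1}-\sigma^t\|_1^2=O(\log T)$.*

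**Proof.** Consider one action. Write $R$ and $R'$ for its old and new cumulative regrets, $r$ for its instantaneous regret, and $D=R'-R$.

If $r\le2R$, then $D\ge r$. Otherwise $D=R+r/2$, and
$$2R(D-r)+D^2/4=(2R-D/2)^2\ge0 .$$
Using also $0\le R'\le(R+r)_+$, we obtain in both cases
$$R^2+2Rr+\tfrac34D^2\le R'^2\le(R+r)^2 .$$
Sum over actions and use $\langle R^{t-1},r^t\rangle=0$ to get
$$\tfrac34\|R^t-R^{t-1}\|_2^2\le\|R^t\|_2^2-\|R^{t-1}\|_2^2\le\|r^t\|_2^2 .$$
The norm is therefore nondecreasing and is $O(\sqrt T)$ at time $T$.

If the norm is always zero, the strategy never changes. Otherwise, let $t_0$ be the first time it is positive. For $t>t_0$, with $n$ actions,
$$\|\sigma^{t+1}-\sigma^t\|_1^2\le\frac{4n\|R^t-R^{t-1}\|_2^2}{\|R^t\|_2^2}\le\frac{16n}3\log\frac{\|R^t\|_2^2}{\|R^{t-1}\|_2^2}.$$
The logarithms telescope to $O(\log T)$. □

**Proof of Theorem 5.** Conditions (R1)–(R4) follow directly from (6), with $p=1$.

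For the regret lower bound, take $u^1=(1,-1)$, and then alternate $(0,\frac13)$ and $(0,-\frac14)$. Initially $R^1=(\frac12,0)$, and $R(1)$ never decreases. Each even iteration gives action 2 regret $\frac13$ and sets $R(2)=\frac16$. Action 1 then has probability at least $\frac34$, so action 2's next regret lies in $[-\frac14,-\frac3{16}]$ and resets $R(2)$ to zero. Each pair of iterations adds at least $\frac1{12}$ to its true regret. Hence $\rho_2(w)\ge\frac1{24}-o(1)$.

Now fix a game. Lemma 9 and the Cauchy–Schwarz inequality bound the total movement of the behavioral strategy profile by $O(\sqrt{T\log T})$. Each instantaneous regret is a polynomial in that profile, and so is Lipschitz in it. With $r^0=0$, it follows that
$$\sum_{t\le T}|r^t(I,a)-r^{t-1}(I,a)|=O(\sqrt{T\log T}).$$
Rule (6) gives $R^{t-1}\ge r^{t-1}/2$ in each coordinate. Consequently,
$$R^t\ge R^{t-1}+r^t-\big(\tfrac12r^t-R^{t-1}\big)_+\ge R^{t-1}+r^t-\tfrac12|r^t-r^{t-1}|.$$
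Summing and using Lemma 9 yields $\sum_{t\le T}r^t(I,a)\le O(\sqrt{T\log T})$. Inequality (1) completes the proof. □
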